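\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\bs}{\boldsymbol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\numberwithin{equation}{section}

\title{\sffamily THE OPTIMAL CONVERGENCE RATE OF EVERY\\
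CONSTRAINED COMPOSITE FIXED POINT PROBLEM\\
BUILT FROM NONEXPANSIVE OPERATORS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal convergence rate for every finite system of
linear equations, with real coefficients, between the arguments and the
values of nonexpansive operators on a Hilbert space. Such systems cover
compositions, sums of monotone operators, and convex constraints. The
smallest residual that can be guaranteed after $N$ evaluations either
decays geometrically or has exact order $N^{-\kappa}$, where $\kappa$ is
a rational number in $[0,1]$. The exponent is given by a small
semidefinite program attached to the system and to its adjoint. One
splitting scheme attains this order for all systems, and no method, even
a randomized one, improves on it. Applications to monotone inclusions,
compositions, and equilibrium problems exhibit the exponents $0$, $3/4$,
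and $2^{-k}$ for every $k\in\NN$.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47J26; Secondary 47H05, 47H09, 65K15, 68Q17, 90C22.

\noindent{\bfseries Keywords:}
equilibrium problem, fixed point problem, monotone inclusion,
nonexpansive operator, oracle complexity, pseudo contractive operator,
splitting algorithm.
}

\section{Introduction}
We study the following model.

\begin{problem}
\label{prob:1}
Let $m\geq1$ and let $V$ be a vector subspace of $\RR^m\times\RR^m$.
Let $\HH$ be a real Hilbert space, and let $V_\HH$ be the set of pairs
$(u,v)\in\HH^m\times\HH^m$ which satisfy the linear equations defining
$V$. Let $T_1,\ldots,T_m\colon\HH\to\HH$ be nonexpansive and set
$T\colon u\mapsto(T_ju_j)_{1\leq j\leq m}$. The task is to
\begin{equation}
\text{find}\quad u\in\HH^m\quad\text{such that}\quad(u,Tu)\in V_\HH.
\end{equation}
The distance from $(u,v)$ to $V_\HH$ is denoted by $d(u,v)$, and the
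residual of $u$ is $r(u)=d(u,Tu)$.
\end{problem}

Averaged, cocoercive, and strictly pseudo contractive operators, as well
as resolvents, are linear combinations of the identity and a
nonexpansive operator. Sums, compositions, and constraints of the form
$x\in\Fix Q$ are linear equations between arguments and values. Thus
$V$ encodes the structure of a splitting problem. It may have any
dimension, and the solution set need not be convex.

An instance is \emph{normalized} if it has a solution $a$ with
$\|(a,Ta)\|\leq1$. Translation and scaling reduce every solvable
instance to this case. A \emph{method with $N$ calls} queries $T$ at
points $u^0,\ldots,u^{N-1}$ and returns a point $u^N$, each $u^n$ being
a measurable function of the previous answers and of a random seed. The
optimal rate associated with $V$ is
\begin{equation}
\mathcal R(N)=\inf_{\text{methods with $N$ calls}}\;\;
\sup_{\text{normalized instances}}\;\mathbb E\,r(u^N),
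\qquad\text{where }\HH=\ell^2.
\end{equation}

Our starting point is \cite{Bric11}. There, Brice\~no-Arias extends the
method of \cite{Tsen00} to find a constrained fixed point of the
composition of a firmly nonexpansive operator with a Lipschitz pseudo
contraction. Such a composition leaves the classes covered by the
standard iterations, and yet the problem can be solved by evaluating
its factors separately. This raises the question of which structures can
be solved in this way, and how fast. Sufficient conditions for
convergence are available for several other structures
\cite{Bart22,Even23,QuWC26}, while optimal rates have been found one
problem at a time. For the equation $u=T_1u$, Halpern's iteration
\cite{Halp67} has rate $1/N$ \cite{Lied21,Saba17}, and this is optimal
\cite{Park22}; see \cite{Diak20,Zhou26} for Lipschitz monotone
inclusions. Fixed points of general Lipschitz operators require
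exponentially many evaluations in the dimension \cite{Hirs89}, and
slightly expansive operators are studied in \cite{Diak25}. Semidefinite
programming has been used to analyze given methods \cite{Less16,RyuT20}
and to design linearly convergent ones \cite{Sche21}. We know of no
earlier result giving the optimal rate for an arbitrary structure.

We prove that, for every $V$, either $\mathcal R(N)$ decays
geometrically or
\begin{equation}
\mathcal R(N)\asymp\varphi(1/N)\asymp N^{-\kappa},
\qquad\kappa\in\mathbb Q\cap[0,1],
\end{equation}
where $\varphi$ is the finite-dimensional quantity defined in
\eqref{e:phi}. Section~\ref{sec:2} contains the algorithm and the main
theorem, and Section~\ref{sec:3} the matching lower bound. In
Sections~\ref{sec:4}--\ref{sec:6} we compute $\kappa$ for monotone
inclusions, compositions, and equilibrium problems. In particular, the
structure considered in \cite{Bric11} has exponent $1/2$, and it lies on
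the boundary of those that can be solved at a dimension-free rate.

\begin{notation}
\label{n:1}
We write $f\lesssim g$ if $f\leq Cg$ for a constant $C$ depending only
on $V$, and $f\asymp g$ if $f\lesssim g\lesssim f$. For
$\lambda\in\RPP^m$ we set $\|u\|_\lambda^2=\sum_j\lambda_j\|u_j\|^2$.
Real matrices act on tuples of vectors of $\HH$. By expansion in an
orthonormal basis, inequalities between quadratic forms pass from $\RR$
to $\HH$. The adjoint of $V$ is
\begin{equation}
V^*=\menge{(y,y')\in\RR^m\times\RR^m}
{(\forall(u,v)\in V)\;\;\scal{y}{v}=\scal{y'}{u}},
\end{equation}
so that $V^\perp=\menge{(-y',y)}{(y,y')\in V^*}$. For $\delta\geq0$,
the \emph{slacks} of $w=(u,v)\in\HH^m\times\HH^m$ are
\begin{equation}
s_j^\delta(w)=(1+\delta)\|u_j\|^2-\|v_j\|^2\qquad(1\leq j\leq m),
\end{equation}
and $w$ is \emph{$\delta$-admissible} if they are all nonnegative. We
set $E=\RR^{2m}$ and
\begin{equation}
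\label{e:phi}
\varphi(\delta)=\max\;\sum_{j=1}^m\sqrt{s_j^\delta(w)\,s_j^\delta(w')},
\end{equation}
the maximum being over all $\delta$-admissible $w\in V_E$ and
$w'\in V_E^*$ of norm at most $1$.

The slacks of $w$ are linear in the Gram matrix of its $2m$ components.
The unit ball of $V_E$ produces exactly the positive semidefinite
matrices with range in $V$ and trace at most $1$, and no other Hilbert
space produces further ones. Hence $\varphi(\delta)$ is the value of a
semidefinite program, and it can be bounded from below with vectors from
any Hilbert space. The function $\varphi$ is nondecreasing. For
background on nonexpansive and monotone operators, see \cite{Livre1}.
\end{notation}

\section{Algorithm and convergence}
\label{sec:2}

Our method is built from two systems of weights, one for $V$ and one for
$V^*$, and its basic step evaluates $T$ at two points. The coupling of
the weights and the duplication of the operator are modeled on
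gain-scheduled control \cite{Pack94}.

\begin{lemma}
\label{l:cert}
Let $\delta\in\left]0,1\right]$ and $\varepsilon>\varphi(\delta)$. Then
there exist $\lambda$ and $\mu$ in $\RPP^m$ such that
$\lambda_j\mu_j>1$ for every $j$, and
\begin{equation}
\label{e:cert}
\sum_j\lambda_js_j^\delta\leq\varepsilon\|\cdot\|^2\;\text{ on }V,
\qquad
\sum_j\mu_js_j^\delta\leq\varepsilon\|\cdot\|^2\;\text{ on }V^*.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma$ and $\Sigma^*$ be the sets of slack vectors of the unit
balls of $V_E$ and $V_E^*$. They are compact, convex, and contain $0$.
Let $D$ be the closed convex set of pairs $(\lambda,\mu)$ with positive
entries such that $\lambda_j\mu_j\geq1$ for every $j$. The infimum over
$D$ of $\scal{\lambda}{s}+\scal{\mu}{s^*}$ equals
$2\sum_j(s_js_j^*)^{1/2}$ if $s$ and $s^*$ have nonnegative entries, and
$-\infty$ otherwise. The minimax theorem for a bilinear function on two
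closed convex sets, one of which is bounded
\cite[Corollary~37.3.2]{Rock70}, therefore provides $(\lambda,\mu)\in D$
such that the nonnegative numbers
$\alpha=\max_{s\in\Sigma}\scal{\lambda}{s}$ and
$\alpha^*=\max_{s^*\in\Sigma^*}\scal{\mu}{s^*}$ satisfy
$\alpha+\alpha^*<2\varepsilon$. Then $\alpha\alpha^*<\varepsilon^2$, so
there are $t,t^*>0$ with $tt^*>1$, $t\alpha\leq\varepsilon$, and
$t^*\alpha^*\leq\varepsilon$. The pair $(t\lambda,t^*\mu)$ has the
required properties.
\end{proof}

We call such a quadruple $(\delta,\varepsilon,\lambda,\mu)$ a
\emph{certificate}. With it we associate the positive weights
$\nu_j=1/\mu_j$ and $\theta_j=\lambda_j-\nu_j$, and the Hilbert norm
\begin{equation}
|\bs u|^2=\|u^{(1)}\|_\theta^2+\|u^{(2)}\|_\nu^2,\qquad
\bs u=(u^{(1)},u^{(2)})\in\HH^m\times\HH^m.
\end{equation}
The next lemma is a form of Parrott's completion theorem \cite{Parr78}.
We prove it by constructing the matrices.

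\begin{lemma}
\label{l:KM}
Given a certificate, there exist real matrices $K$ and $M$, of orders
$m$ and $2m$, such that the following hold in every Hilbert space.
\begin{enumerate}
\item For every $v\in\HH^m$,
\begin{equation}
\label{e:K}
\|Kv\|_\nu^2+\varepsilon^{-1}d^2(Kv,v)\leq(1+\delta)^{-1}\|v\|_\nu^2.
\end{equation}
\item If $\bs u=M\bs v$ and $(a,b)\in V_\HH$, then
\begin{equation}
\label{e:M}
(1+\delta)|\bs u-(a,a)|^2+\varepsilon^{-1}d^2(u^{(2)},v^{(2)})
\leq|\bs v-(b,b)|^2+\varepsilon\|(a,b)\|^2.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider $\HH=\RR$.

(i): Let $u=Kv$ be the minimizer of
$\|\cdot\|_\nu^2+\varepsilon^{-1}d^2(\cdot,v)$, which is linear in $v$,
and let $\sigma$ be the minimum. Write the projection of $(u,v)$ onto
$V^\perp$ as $\varepsilon(-y',y)$, where $(y,y')\in V^*$. The optimality
condition reads $y_j'=\nu_ju_j$. Hence, by \eqref{e:cert},
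\[
\sigma=\|y'\|_\mu^2+\varepsilon\|(y,y')\|^2\geq(1+\delta)\|y\|_\mu^2.
\]
Moreover, $\varepsilon^{-1}d^2(u,v)=\scal{v}{y}-\scal{u}{y'}
=\scal{v}{y}-\|u\|_\nu^2$. Thus
$\sigma=\scal{v}{y}\leq\|v\|_\nu\sqrt{\sigma/(1+\delta)}$, which is
\eqref{e:K}.

(ii): Set $q_\lambda=\sum_j\lambda_js_j^\delta$, define $q_\theta$ and
$q_\nu$ likewise, and use the same letters for the associated symmetric
bilinear forms. Given $\bs v$ and $w=(\hat u,\hat v)\in V$, set
\[
g_1=\big(0,v^{(1)}-\hat v\big),\qquad
g_2=\big(K(v^{(2)}-\hat v),v^{(2)}-\hat v\big),
\]
and define $\bs u$ by $(u^{(i)},v^{(i)})=w+g_i$. Consider the square
linear system in the unknown $w\in V$
\begin{equation}
\label{e:sys}
(\forall h\in V)\quad
q_\theta(g_1,h)+q_\nu(g_2,h)+\varepsilon\scal{w}{h}=0.
\end{equation}
Suppose that $w$ solves it, let $(a,b)\in V$, and set $h=w-(a,b)$. We
have $q_\theta(g_1)\leq0$, while \eqref{e:K} gives
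$q_\nu(g_2)\leq-\varepsilon^{-1}d^2(g_2)
=-\varepsilon^{-1}d^2(u^{(2)},v^{(2)})$. Since
$q_\theta+q_\nu=q_\lambda$, we derive from \eqref{e:sys} and
\eqref{e:cert} that
\begin{align}
(1+\delta)|\bs u-(a,a)|^2-|\bs v-(b,b)|^2
&=q_\theta(g_1+h)+q_\nu(g_2+h)\nonumber\\
&=q_\theta(g_1)+q_\nu(g_2)-2\varepsilon\scal{w}{h}+q_\lambda(h)
\nonumber\\
&\leq-\varepsilon^{-1}d^2(u^{(2)},v^{(2)})
+\varepsilon\|(a,b)\|^2-\varepsilon\|w\|^2.
\label{e:key}
\end{align}
When $\bs v=0$, the choice $(a,b)=0$ in \eqref{e:key} forces $w=0$. The
system \eqref{e:sys} is therefore nonsingular. It defines a linear map
$M\colon\bs v\mapsto\bs u$, and \eqref{e:key} implies \eqref{e:M}.
\end{proof}

The basic step associated with a certificate is
\begin{equation}
F\colon\bs u\mapsto M\big(Tu^{(1)},Tu^{(2)}\big).
\end{equation}
The operator $T$ is nonexpansive for every weighted norm. Hence, by
\eqref{e:M} with $(a,b)=0$, both $M$ and $F$ are
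$(1+\delta)^{-1/2}$-Lipschitz continuous for $|\cdot|$. Now let $a$ be a
solution with $\|(a,Ta)\|\leq1$ and set $\bs a=(a,a)$. Then \eqref{e:M}
with $b=Ta$ yields
\begin{equation}
\label{e:F}
(1+\delta)|F\bs u-\bs a|^2
+\varepsilon^{-1}d^2\big((F\bs u)^{(2)},Tu^{(2)}\big)
\leq|\bs u-\bs a|^2+\varepsilon.
\end{equation}
In particular, the unique fixed point $\bar{\bs u}$ of $F$ satisfies
\begin{equation}
\label{e:fix}
r(\bar u^{(2)})\leq\varepsilon\qquad\text{and}\qquad
|\bar{\bs u}-\bs a|^2\leq\varepsilon/\delta.
\end{equation}
We first iterate a single operator $F$, with errors in the evaluations.

\begin{proposition}
\label{p:stat}
Consider a normalized instance and a certificate, and let $\Lambda$ be
the largest of the numbers $\varepsilon/\delta$, $\lambda_j$, $\mu_j$,
and $1/\theta_j$. Set $\bs u_0=0$ and
$\bs u_{i+1}=F\bs u_i+M\bs e_i$, where $\|\bs e_i\|\leq\eta$ for every
$i<n$. Then
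\begin{equation}
r(u_n^{(2)})\leq\varepsilon+3\Lambda(1+\delta)^{-n/2}
+5\Lambda\eta/\delta
\qquad\text{and}\qquad
\|\bs u_n\|\leq4\Lambda+3\Lambda\eta/\delta.
\end{equation}
\end{proposition}

\begin{proof}
We have $\Lambda^{-1}\|\cdot\|^2\leq|\cdot|^2\leq\Lambda\|\cdot\|^2$ and
$|\bs a|^2=\|a\|_\lambda^2\leq\Lambda$. Thus
$|\bar{\bs u}|\leq2\sqrt\Lambda$ by \eqref{e:fix}. Since
$\sqrt{1+\delta}-1\geq\delta/3$, the contraction property gives
\[
|\bs u_n-\bar{\bs u}|\leq2\sqrt\Lambda(1+\delta)^{-n/2}
+3\sqrt\Lambda\,\eta/\delta.
\]
Both estimates follow, in view of \eqref{e:fix} and of the
$\sqrt2$-Lipschitz continuity of $r$.
\end{proof}

We shall use three facts from real algebraic geometry
\cite{Boch98,Drie98}. A set defined from polynomial inequalities by a
first order formula is semialgebraic. A semialgebraic set-valued map
with nonempty values has a semialgebraic selection. A positive
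semialgebraic function on $\left]0,1\right]$ is equivalent, as
$t\downarrow0$, to $ct^p$ for some $c>0$ and $p\in\mathbb Q$.

\begin{lemma}
\label{l:kappa}
Suppose that $\varphi(\delta)>0$ for every $\delta>0$. Then the
following hold.
\begin{enumerate}
\item There exists $\kappa\in\mathbb Q\cap[0,1]$ such that
$\varphi(\delta)\asymp\delta^\kappa$ on $\left]0,1\right]$.
\item There exist $\chi\geq1$ and a sequence of certificates, with
$\delta_k=2^{-k}$ and $\varepsilon_k=2\varphi(\delta_k)$ for $k\in\NN$,
in which each of the numbers $\varepsilon$, $\theta_j$, and $\nu_j$
changes by a factor in $[1/\chi,\chi]$ from one term to the next.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\varphi$ is semialgebraic and nondecreasing, so that
$\varphi(\delta)\asymp\delta^\kappa$ for some rational $\kappa\geq0$. By
Lemma~\ref{l:cert}, we can select certificates
$(\delta,2\varphi(\delta),\lambda(\delta),\mu(\delta))$ which depend
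semialgebraically on $\delta$. Each of the functions $\varepsilon$,
$\theta_j$, and $\nu_j$ is then equivalent to a positive multiple of a
power of $\delta$, which gives (ii).

It remains to show that $\kappa\leq1$. Let $I$ be the set of indices $j$
such that $u_j\neq0$ for some $0$-admissible $(u,v)\in V_E$, and define
$I^*$ in the same way from $V^*$. A $0$-admissible pair satisfies
$s_j^\delta(u,v)\geq\delta\|u_j\|^2$. Hence $\varphi(\delta)\gtrsim\delta$
if $I\cap I^*\neq\varnothing$. We assume that $I\cap I^*=\varnothing$
and derive a contradiction.

Set $G=E\times E$. For a tuple $A=(A_j)$ of linear operators on $G$, let
$\Gamma_A\colon G^m\to V_G^\perp$ map $u$ to the projection of $(u,Au)$
onto $V_G^\perp$. Then $\ker\Gamma_A=\menge{u}{(u,Au)\in V_G}$, and the
codimension of the range of $\Gamma_A$ is the dimension of
$Y_A=\menge{y}{(y,A^*y)\in V_G^*}$. Let $\varrho$ be the largest value of
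$\rank\Gamma_A$. It is attained on a dense set of tuples, hence at some
nonexpansive tuple $B$.

Fix $\delta>0$, let $(a,b)$ and $(y,y')$ attain the maximum in
\eqref{e:phi}, and place them in the first and second factors of $G$,
respectively. There is a tuple $A$ with $\|A_j\|^2\leq1+\delta$, $Aa=b$,
and $A^*y=y'$. Since $\varphi(\delta)>0$, there is an index $i$ with
$a_i\neq0$ and $y_i\neq0$. Adding $\scal{\cdot}{a_i}y_i$ to $A_i$ adds a
rank one operator to $\Gamma_A$. This operator does not vanish at
$a\in\ker\Gamma_A$, and its range is not orthogonal to $(-y',y)$, whereas
the range of $\Gamma_A$ is. The rank therefore increases, and so
$\rank\Gamma_A<\varrho$. Letting $\delta\downarrow0$ along a
subsequence, we obtain a nonexpansive tuple $A$ with
$\rank\Gamma_A<\varrho$.

Let $C$ agree with $B$ on $I$ and with $A$ outside $I$. The elements of
$Y_A$ vanish outside $I^*$, hence on $I$, so that $Y_A\subset Y_C$. The
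elements of $\ker\Gamma_C$ vanish outside $I$, so that
$\ker\Gamma_C\subset\ker\Gamma_B$. Thus
$\varrho=\rank\Gamma_B\leq\rank\Gamma_C\leq\rank\Gamma_A<\varrho$, which
is absurd.
\end{proof}

Proposition~\ref{p:stat} already gives the rate $(\ln N/N)^\kappa$. To
remove the logarithm, we let $\delta$ decrease, perform Halpern steps,
and let $\delta$ increase again.

\begin{algorithm}
\label{algo:1}
In the setting of Lemma~\ref{l:kappa}, let $F_k$ and $K_k$ be associated
with the $k$th certificate. Let $L$ be the smallest integer such that
$2^L\geq2\chi^2$, let $\ell\in\NN$, and set $\bs u=0$. The output is the
final value of $p$ in
\begin{equation}
\begin{array}{ll}
\text{1.}&\text{For }k=0,\ldots,\ell\\
&\left\lfloor\;\text{repeat $L2^k$ times: }\;\bs u\leftarrow F_k\bs u.
\right.\\[2mm]
\text{2.}&\bs z\leftarrow\bs u\\
&\text{For }n=0,\ldots,2^\ell-1\\
&\left\lfloor\;\bs z\leftarrow\big(\bs u+(n+1)F_\ell\bs z\big)/(n+2)
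\right.\\
&(p,p^+)\leftarrow\big(z^{(2)},(F_\ell\bs z)^{(2)}\big).\\[2mm]
\text{3.}&\text{For }k=\ell,\ell-1,\ldots,1\\
&\left\lfloor
\begin{array}{l}
p_0=p\\
p_{n+1}=p^++K_k(Tp_n-Tp)\quad(n=0,\ldots,L2^k)\\
(p,p^+)\leftarrow(p_{L2^k},\,p_{L2^k+1}).
\end{array}\right.
\end{array}
\end{equation}
This takes at most $(6L+5)2^\ell$ calls, and the coefficients depend
neither on $\HH$ nor on $T$.
\end{algorithm}

We can now give the optimal rate of every structure.

\begin{theorem}
\label{t:main}
For every subspace $V$ in Problem~\ref{prob:1}, exactly one of the
following holds.
\begin{enumerate}
\item $\varphi(\delta)=0$ for some $\delta>0$, and
$\mathcal R(N)\lesssim e^{-cN}$ for some $c>0$.
\item $\varphi(\delta)>0$ for every $\delta>0$, and there exists
$\kappa\in\mathbb Q\cap[0,1]$ such that
\begin{equation}
(\forall N\geq1)\quad\mathcal R(N)\asymp\varphi(1/N)\asymp N^{-\kappa}.
\end{equation}
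\end{enumerate}
The upper bounds are achieved in every Hilbert space, by the iteration
of Proposition~\ref{p:stat} in case {\rm(i)} and by
Algorithm~\ref{algo:1} in case {\rm(ii)}.
\end{theorem}

\begin{proof}
A normalized instance satisfies $r(0)\leq\|T0\|\leq\sqrt2$. It is
therefore enough to prove the upper bounds for $N$ large.

(i): Fix $\delta\in\left]0,1\right]$ with $\varphi(\delta)=0$.
Lemma~\ref{l:cert} provides a certificate for every $\varepsilon>0$.
With a semialgebraic selection we have $\Lambda\leq\varepsilon^{-b}$ for
some $b>0$ and all small $\varepsilon$. Proposition~\ref{p:stat}, with
$\eta=0$ and $\varepsilon=(1+\delta)^{-n/(2b+2)}$, gives the residual
$4\varepsilon$ after $2n$ calls.

(ii): Theorem~\ref{t:low} below, with $\delta=1/N$, gives
$\mathcal R(N)\geq\varphi(1/N)/4$. In view of Lemma~\ref{l:kappa}(i), it
remains to show that the output of Algorithm~\ref{algo:1} satisfies
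$r(p)\lesssim\varepsilon_\ell$. Denote by $|\cdot|_k$ and $\|\cdot\|_k$
the norms $|\cdot|$ and $\|\cdot\|_\nu$ of the $k$th certificate, and
note that $(1+\delta_k)^{-L2^k}\leq2^{-L}$.

\emph{Step 1.} Let $\Delta_k$ be the value of $|\bs u-\bs a|_k^2$ at the
end of round $k$. Iterating \eqref{e:F} gives $\Delta_0\lesssim1$ and
$\Delta_k\leq2^{-L}\chi\Delta_{k-1}+\varepsilon_k/\delta_k$. Hence the
numbers $\omega_k=\delta_k\Delta_k/\varepsilon_k$ satisfy
$\omega_k\leq\omega_{k-1}/4+1$, and
$\Delta_\ell\lesssim\varepsilon_\ell/\delta_\ell$.

\emph{Step 2.} Let $\bar{\bs u}$ be the fixed point of $F_\ell$. By
Step~1 and \eqref{e:fix},
$|\bs u-\bar{\bs u}|_\ell^2\lesssim\varepsilon_\ell/\delta_\ell$. Step~2
is Halpern's iteration for an operator which is nonexpansive in a
Hilbert norm. Its iterates remain within distance
$|\bs u-\bar{\bs u}|_\ell$ of $\bar{\bs u}$, and the $n$th one is moved
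by $F_\ell$ by at most $2|\bs u-\bar{\bs u}|_\ell/(n+1)$ \cite{Lied21}.
At the end of the loop we thus have
\[
|\bs z-\bs a|_\ell^2\lesssim\varepsilon_\ell/\delta_\ell
\qquad\text{and}\qquad
|\bs z-F_\ell\bs z|_\ell^2\lesssim\varepsilon_\ell\delta_\ell.
\]
In turn, \eqref{e:F} gives
$\varepsilon_\ell^{-1}d^2(p^+,Tp)\leq
2|\bs z-\bs a|_\ell|\bs z-F_\ell\bs z|_\ell+\varepsilon_\ell$. Therefore
\begin{equation}
\label{e:step2}
d(p^+,Tp)\lesssim\varepsilon_\ell\qquad\text{and}\qquad
\|p^+-p\|_\ell^2\lesssim\varepsilon_\ell\delta_\ell.
\end{equation}

\emph{Step 3.} This step brings $p$ and $p^+$ together in the original
norm. Let $\rho_k$ be the value of $\|p^+-p\|_k$ at the start of round
$k$, let $\rho_0$ be the final value of $\|p^+-p\|_0$, and set
$\eta_k=\rho_k\sqrt{\varepsilon_k/\delta_k}$. By \eqref{e:step2},
$\eta_\ell\lesssim\varepsilon_\ell$. In round $k$ we have $p_1=p^+$, and
\eqref{e:K} implies that
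$\|p_{n+1}-p_n\|_k\leq(1+\delta_k)^{-n/2}\rho_k$. Consequently,
\begin{equation}
\label{e:eta}
\eta_{k-1}^2\leq2^{-L-1}\chi^2\eta_k^2\leq\eta_k^2/4.
\end{equation}
Next, set $v=Tp_n-Tp$ and $t=\|K_kv\|_k=\|p_{n+1}-p^+\|_k$. Then
$\|v\|_k\leq\|p_n-p\|_k\leq t+2\rho_k$, and \eqref{e:K} gives
\[
\varepsilon_k^{-1}d^2(K_kv,v)\leq\frac{(t+2\rho_k)^2}{1+\delta_k}-t^2
\leq\frac{4\rho_k^2}{\delta_k}.
\]
Since $(p_{n+1},Tp_n)=(p^+,Tp)+(K_kv,v)$, round $k$ increases
$d(p^+,Tp)$ by at most $2\eta_k$. By \eqref{e:step2} and \eqref{e:eta},
the final pair satisfies $d(p^+,Tp)\lesssim\varepsilon_\ell$ and
$\|p^+-p\|\lesssim\eta_0\lesssim\varepsilon_\ell$. Hence
$r(p)\lesssim\varepsilon_\ell$.
\end{proof}

\begin{remark}
We call $\kappa$ the \emph{exponent} of the problem. The value
$\kappa=0$ means that no number of calls guarantees a small residual.
The bound $\kappa\leq1$ means that no structure has an optimal rate
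strictly between that of Halpern's iteration and a geometric one. In the
definition of $\mathcal R$, the operators $T_j$ vary independently over
all nonexpansive operators. If more is known about them, for instance
that two of them coincide, the upper bound remains valid but need not be
sharp.
\end{remark}

\section{Lower bound}
\label{sec:3}

We turn a maximizing pair in \eqref{e:phi}, which is only
$\delta$-admissible, into an instance with nonexpansive operators. The
tool is a finite version of Lance's interpolation theorem \cite{Lanc69}.

\begin{lemma}
\label{l:lance}
Let $x=(x_0,\ldots,x_N)$ and $z=(z_0,\ldots,z_N)$ belong to products of
Euclidean spaces, and suppose that
$\sum_{i\leq n}\|z_i\|^2\leq\sum_{i\leq n}\|x_i\|^2$ for every $n$. Then
$z=Cx$ for some block lower triangular linear operator $C$ with
$\|C\|\leq1$.
\end{lemma}

\begin{proof}
Set $h_{-1}=0$ and $h_n=(\sum_{i\leq n}(\|x_i\|^2-\|z_i\|^2))^{1/2}$. The
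vectors $(h_{n-1},x_n)$ and $(h_n,z_n)$ have the same norm, so a linear
operator $G_n$ with $\|G_n\|\leq1$ maps the first to the second. Define
$C\colon\tilde x\mapsto\tilde z$ by $\tilde h_{-1}=0$ and
$(\tilde h_n,\tilde z_n)=G_n(\tilde h_{n-1},\tilde x_n)$. Then $C$ is
lower triangular and $Cx=z$. Summing the inequalities
$\tilde h_n^2+\|\tilde z_n\|^2\leq\tilde h_{n-1}^2+\|\tilde x_n\|^2$
gives $\|C\|\leq1$.
\end{proof}

The instance will reveal one block of coordinates per call, as in
\cite{Nemi83}. To handle randomized methods, it will ignore small
blocks, an idea used in \cite{Wood16}.

\begin{theorem}
\label{t:low}
For every $V$, every $N\geq1$, and every $\delta\geq0$,
\begin{equation}
\mathcal R(N)\geq(1+\delta)^{-N-1}\varphi(\delta).
\end{equation}
This remains true if each $T_j$ is required to have a Lipschitz constant
strictly less than $1$.
\end{theorem}

\begin{proof}
Let $(a,b)\in V_E$ and $(y,y')\in V_E^*$ attain the maximum in
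\eqref{e:phi}, with slacks $s_j$ and $s_j^*$. Fix $\gamma>1+\delta$ and
set $c_j=(\gamma^{-N-1}s_j)^{1/2}$ and
$c_j^*=(\gamma^{-N-1}s_j^*)^{1/2}$. Define positive numbers
$\xi_0,\ldots,\xi_N$ by $\sum_{i\leq n}\xi_i^2=\gamma^{n-N}$. For
$e\in E$ write $\xi e=(\xi_0e,\ldots,\xi_Ne)$, so that $\|\xi e\|=\|e\|$.

\emph{The operators.} For $0\leq n\leq N$,
\begin{equation}
\label{e:store}
\sum_{i\leq n}\xi_i^2\|a_j\|^2-\sum_{i<n}\xi_i^2\|b_j\|^2
\geq\gamma^{n-N-1}\big(\gamma\|a_j\|^2-\|b_j\|^2\big)\geq c_j^2.
\end{equation}
The last inequality is strict unless $a_j=0$, in which case $b_j=0$ and
$c_j=0$. The same holds for $(y_j,y_j',c_j^*)$. For
$\tau\in\left]0,1\right[$, let $\Theta\colon E^{N+1}\to E^{N+1}$
subtract from each block its projection onto the closed ball of radius
$\tau$ centered at $0$. Then $\Theta$ is nonexpansive, it annihilates
the blocks of norm at most $\tau$, and it moves every point by at most
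$\tau\sqrt{N+1}$. When $\tau$ is small enough, \eqref{e:store} allows us
to apply Lemma~\ref{l:lance} to the inputs $(1-\tau)\Theta(\xi a_j)$ and
$(1-\tau)\xi y_j$. We obtain lower triangular operators
$C_j,D_j\colon E^{N+1}\to\RR\times E^N$, of norm at most $1-\tau$, such
that
\begin{equation}
\label{e:CD}
C_j\Theta(\xi a_j)=(c_j,\xi_0b_j,\ldots,\xi_{N-1}b_j),\qquad
D_j(\xi y_j)=(c_j^*,\xi_0y_j',\ldots,\xi_{N-1}y_j').
\end{equation}
On $X=E^{N+1}\times E^{N+1}$, define
$S_j\colon(f,g)\mapsto(f^+,g^+)$ by
\begin{equation}
\begin{cases}
(t,f_0^+,\ldots,f_{N-1}^+)=C_j\Theta f\\
f_N^+=\xi_Nb_j\\
g^+=D_j^*\big(c_j-t,(\Theta g)_0,\ldots,(\Theta g)_{N-1}\big).
\end{cases}
\end{equation}
If $\Delta$ denotes the increment between two arguments, then
\[
\|\Delta f^+\|^2+\|\Delta g^+\|^2
\leq\|\Delta f^+\|^2+|\Delta t|^2+(1-\tau)^2\|\Delta g\|^2
\leq(1-\tau)^2\big(\|\Delta f\|^2+\|\Delta g\|^2\big).
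\]
Moreover, $S_j(\xi a_j,0)=(\xi b_j,0)$ by \eqref{e:CD}. Thus
$S=(S_j)$ is a normalized instance on $X$, made of
$(1-\tau)$-Lipschitz operators.

\emph{Levels.} For $0\leq n\leq N$, call $(f_{N-n},g_n)$ the $n$th level
of $x=(f,g)$. Let $X_n$ be the subspace on which the levels of index at
least $n$ vanish, with $X_{N+1}=X$, and let $P_n$ be the projector onto
$X_n$. We say that $x$ is \emph{$n$-small} if each of these levels has
norm at most $\tau$. Since $C_j$ is lower triangular and $D_j^*$ is
upper triangular, for $n\leq N$ we have
\begin{equation}
\label{e:chain}
x\text{ is $n$-small}\quad\Rightarrow\quad S_jx=S_jP_nx\in X_{n+1}.
\end{equation}
If $x$ is $N$-small, then $t=0$ and $(\Theta g)_N=0$, and \eqref{e:CD}
gives $\scal{\xi y_j}{g^+}=c_jc_j^*+\scal{\xi y_j'}{\Theta g}$. The
linear form
\[
(u,v)\mapsto\sum_j\big(\scal{(0,\xi y_j)}{v_j}
-\scal{(0,\xi y_j')}{u_j}\big)
\]
has norm at most $1$ and vanishes on $V_X$. Evaluating it at $(u,Su)$,
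we see that every $u\in X^m$ with $N$-small components has residual at
least
\begin{equation}
\label{e:res}
\gamma^{-N-1}\varphi(\delta)-\tau\sqrt{m(N+1)}.
\end{equation}

\emph{The embedding.} Fix a method with $N$ calls. Let $(U_k)_{k\in\NN}$
be linear isometries from $E\times E$ into $\ell^2$ with pairwise
orthogonal ranges. Given $k_0<\cdots<k_N$, let $U\colon X\to\ell^2$ be
the isometry which acts on the $n$th level as $U_{k_n}$, and set
$T_j=US_jU^*$. This instance is normalized, and the residual of $u$ is
at least that of $(U^*u_j)_j$ for $S$.

To choose the indices, we simulate the method and answer its query $u^n$
by $(US_jP_nU^*u_j^n)_j$. By \eqref{e:chain}, this answer involves only
$k_0,\ldots,k_n$. The simulated random points $u^0,\ldots,u^n$ are thus
defined as soon as $k_0,\ldots,k_{n-1}$ are. Since $U_k^*x\to0$ for
every $x\in\ell^2$, we can then take $k_n$ so large that, with
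probability at least $1-\tau/(N+1)$,
\[
(\forall i\leq n)(\forall j)\quad\|U_{k_n}^*u_j^i\|\leq\tau.
\]
With probability at least $1-\tau$ all these events occur, and every
$U^*u_j^n$ is then $n$-small. In that case, \eqref{e:chain} shows that
the simulated answers are the true ones, and $r(u^N)$ is at least the
number in \eqref{e:res}. We conclude by letting $\tau\downarrow0$ and
then $\gamma\downarrow1+\delta$.
\end{proof}

\section{Monotone inclusions with convex constraints}
\label{sec:4}

From now on, a convex constraint is a set $S=\Fix Q$ accessed through a
firmly nonexpansive operator $Q$. This is an outer approximation in the
sense of \cite{Bric11}, since $Qx$ is the projection of $x$ onto the set
$\menge{z}{\scal{z-Qx}{x-Qx}\leq0}$, which contains $S$. Our upper bounds
apply in particular to $Q=P_S$, while the lower bounds concern the whole
class of such operators $Q$.

\begin{notation}
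\label{n:2}
Suppose that we seek pairs $w_j\in\mathcal G_j\subset\HH\times\HH$ such
that $(w_j)_j\in W_\HH$, where $W$ is a subspace of $(\RR^2)^m$. Suppose
also that fixed invertible $2\times2$ matrices $\Phi_j$ put the possible
sets $\mathcal G_j$ in bijection with the graphs of nonexpansive
operators. This is Problem~\ref{prob:1} with
$V=\menge{(\Phi_jw_j)_j}{w\in W}$, and norms and residuals change by
constant factors. The adjoint $W^*$ is defined by the equations
$\sum_j\det(w_j',w_j)=0$ for $w\in W$, whence
$V^*=\menge{(\Phi_jw_j'/\det\Phi_j)_j}{w'\in W^*}$. By homogeneity, the
order of $\varphi$ can be computed from $W$ and $W^*$, with the $j$th
slack composed with $\Phi_j$. Upper estimates below refer to
$\delta$-admissible elements of the unit ball. For lower estimates, any
bounded $\delta$-admissible elements may be used.

For the graph of a maximally monotone operator $A$ we take
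$\Phi_j(x,z)=(x+z,x-z)$. Then $T_j=2J_A-\Id$, where $J_A=(\Id+A)^{-1}$,
and the slack of $(x,z)$ is
\begin{equation}
\label{e:slack}
4\pi_j+\delta\|x+z\|^2,\qquad\text{where }\pi_j=\scal{x}{z}.
\end{equation}
Hence $\pi_j\geq-\delta/2$ and, for every set $J$ of indices, the slacks
in $J$ add up to at most $4\sum_{j\in J}\pi_j+2\delta$. Firmly
nonexpansive operators are exactly the resolvents of maximally monotone
operators, so a constraint $x\in S$ contributes the pair $(x,0)$.
\end{notation}

\begin{problem}
\label{prob:inc}
Let $A_1,\ldots,A_p$ be maximally monotone operators accessed through
their resolvents, and let $S_1$ and $S_2$ be convex constraints. The
task is to find $x$ and $s$ such that $s\in A_1x+\cdots+A_px$, subject
to one of the following conditions:
\[
\text{(a) }s=0;\qquad\text{(b) }s=0,\;x\in S_1;\qquad
\text{(c) }s\in S_2;\qquad\text{(d) }s\in S_2,\;x\in S_1.
\]
\end{problem}

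Case (a) is classical and case (b) is the structure of
\cite{Bric11,Tsen00}. In case (c) the solution set need not be convex.

\begin{proposition}
\label{p:inc}
The exponents of cases {\rm(a)}, {\rm(b)}, {\rm(c)}, and {\rm(d)} of
Problem~\ref{prob:inc} are $1$, $1/2$, $1/2$, and $0$, respectively.
\end{proposition}

\begin{proof}
In case (d), the spaces $W$ and $W^*$ consist of the tuples
\[
\Big((x,z_j)_{j\leq p},\,(x,0),\,\big(\textstyle\sum_jz_j,0\big)\Big)
\quad\text{and}\quad
\Big((y,z_j')_{j\leq p},\,\big(y_1,-\sum_jz_j'\big),\,(y_2,y)\Big).
\]
When $s=0$ is required, the last pair is deleted and $\sum_jz_j=0$ is
imposed. When $S_1$ is absent, the middle pair is deleted and
$\sum_jz_j'=0$ is imposed. In $W$, the slacks of the constraints are
$O(\delta)$, and so are the first $p$ slacks when $\sum_jz_j=0$. In
$W^*$, the first $p$ slacks are $O(\delta)$ when $\sum_jz_j'=0$. Hence
$\varphi(\delta)$ is $O(\delta)$ in case (a) and $O(\sqrt\delta)$ in
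cases (b) and (c).

Conversely, take $x=y=1$, take $z_1=1$ in cases (c) and (d), take
$z_1'=1$ in cases (b) and (d), and set all other variables to $0$. Both
tuples are $0$-admissible. The first slack of each is at least $\delta$,
and it is at least $4$ when the corresponding variable $z_1$ or $z_1'$
equals $1$. This gives the matching lower bounds.
\end{proof}

\begin{remark}
\label{r:lip}
Let $T_0$ be firmly nonexpansive and let $R\colon\HH\to\HH$ be a pseudo
contraction such that the monotone operator $B=\Id-R$ is
$\beta$-Lipschitz continuous. The problem of finding $x\in S_1$ with
$T_0Rx=x$ is case (b), with $A_1=T_0^{-1}-\Id$ and $A_2=B$. It is solved
in \cite{Bric11} for $\beta<1$. For every $\beta>0$, the optimal residual
after $N$ evaluations of $Q$, $T_0$, and $R$ lies between constant
multiples of $N^{-1/2}$ and $N^{-1/2}\ln N$.

Indeed, the lower bound holds already for $R=\Id$, by
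Proposition~\ref{p:inc} with $p=1$. For the upper bound, set
$h=1/(2\beta)$ and $\Phi_2(x,z)=(x+hz,x-hz)$, so that
$T_2=2J_{hB}-\Id$. The above proof still gives
$\varphi(\delta)\asymp\sqrt\delta$. Starting from $0$, $k$ iterations of
$x\leftarrow u-hBx$ compute $J_{hB}u$ with error at most
$2^{-k}(\|u\|+2)$. Now apply Proposition~\ref{p:stat} with the
certificates of Lemma~\ref{l:kappa} and $\eta=\delta\varepsilon/\Lambda$.
Since $\Lambda$ is bounded by a power of $1/\delta$, a residual
$O(\sqrt\delta)$ is reached with $n=O(\delta^{-1}\ln(1/\delta))$ and
$k=O(\ln(1/\delta))$.
\end{remark}

Chaining problems of forward-backward type produces arbitrarily small
positive exponents. The repeated square roots below are those of Sturm's
example for linear matrix inequalities \cite{Stur00}.

\begin{proposition}
\label{p:casc}
Let $A_1,\ldots,A_k$ be maximally monotone and let $B_1,\ldots,B_k$ be
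firmly nonexpansive. Then the problem
\begin{equation}
0\in A_1x_1+B_1x_1,\qquad
B_{i-1}x_{i-1}\in A_ix_i+B_ix_i\quad(2\leq i\leq k)
\end{equation}
has exponent $2^{1-k}$.
\end{proposition}

\begin{proof}
The pairs $(x-B_ix,B_ix)$ form the graph of a maximally monotone
operator. With the conventions $b_0=0$ and $y_{k+1}=0$, stage $i$
contributes the pairs
\[
(x_i,b_{i-1}-b_i),\;(x_i-b_i,b_i)\;\text{ to }W,\qquad
(y_i,-c_i),\;(y_i-y_{i+1}-c_i,c_i)\;\text{ to }W^*.
\]
In $W$, the two products of stage $i$ add up to
$\scal{x_i}{b_{i-1}}-\|b_i\|^2$. By induction, $\|b_i\|^2$ and the
slacks of stage $i$ are $O(\delta^{2^{1-i}})$. In $W^*$, the products of
stage $k$ add up to $-\|c_k\|^2$, so its slacks are $O(\delta)$. Hence
\[
\varphi(\delta)\lesssim\sum_{i<k}\delta^{2^{-i}}+\delta^{2^{-k}+1/2}
\lesssim\delta^{2^{1-k}}.
\]
For $k=1$, the reverse inequality follows by taking $x_1=y_1=1$ and
$b_1=c_1=0$. Now let $k\geq2$. In $\RR^2$, let $x^\perp$ denote the
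rotation of $x$ by a right angle, choose a unit vector $x_1$, and set
\[
t_1=\sqrt\delta/8,\qquad b_i=2t_i^2x_i+t_ix_i^\perp,\qquad
x_{i+1}=b_i/\|b_i\|,\qquad t_{i+1}=\sqrt{t_i}/2.
\]
Then $t_i\leq1/4$, $t_i\asymp\delta^{2^{-i}}$, and
$\scal{x_i-b_i}{b_i}=t_i^2-4t_i^4\geq0$. The slack of $A_1$ is at least
$\delta/4-8t_1^2=8t_1^2$. For $i\geq2$, that of $A_i$ is at least
$4(t_{i-1}-2t_i^2)=8t_i^2$. In $W^*$, take $c_{k-1}=1$, $y_{k-1}=-1$,
$y_k=-2$, and all other variables equal to $0$. This tuple is
$0$-admissible and its slack at $A_{k-1}$ is at least $4$. Therefore
$\varphi(\delta)\gtrsim t_{k-1}\asymp\delta^{2^{1-k}}$.
\end{proof}

\section{Compositions with convex constraints}
\label{sec:5}

\begin{problem}
\label{prob:comp}
Let $\rho_1,\ldots,\rho_p$ be in $\left]-1,+\infty\right[$ and set
$f_j(x,x')=\|x\|^2-\|x'\|^2-\rho_j\|x-x'\|^2$. For every $j$, let
$R_j\colon\HH\to\HH$ satisfy $f_j(x-y,R_jx-R_jy)\geq0$ for all $x$ and
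$y$. The task is to find $x$ such that $R_p\cdots R_1x=x$, possibly
subject to a convex constraint $x\in S$.
\end{problem}

The values $\rho_j=1$, $\rho_j=0$, and $\rho_j<0$ correspond to firmly
nonexpansive, nonexpansive, and strictly pseudo contractive operators.

\begin{proposition}
\label{p:comp}
Suppose that
\begin{equation}
\label{e:rho}
(\forall e\in\RR^p)\quad\sum_je_j=0\quad\Rightarrow\quad
\sum_j\rho_je_j^2\geq0.
\end{equation}
Then Problem~\ref{prob:comp} has exponent $1$ without the constraint and
$1/2$ with it. If \eqref{e:rho} fails, both exponents are $0$.
\end{proposition}

\begin{proof}
We use Notation~\ref{n:2} with $\Phi_j(x,x')=(x,(1+\rho_j)x'-\rho_jx)$,
for which the slack is $(1+\rho_j)f_j(x,x')+\delta\|x\|^2$. Without the
constraint, $W$ and $W^*$ consist of the tuples $(x_j,x_{j+1})_j$ and
$(y_j,y_{j-1})_j$, indices being taken modulo $p$. The constraint is an
additional operator with $\rho_0=1$. It adds the pair $(x_1,x_1)$ to
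$W$. In $W^*$ it adds a free pair $(y_0,y_0')$, and the pair of index $1$
becomes $(y_1,y_p+y_0-y_0')$.

Suppose that \eqref{e:rho} holds. Then $\sum_jf_j\leq0$ on $W$, and also
on $W^*$ if there is no constraint, so the corresponding slacks are
$O(\delta)$. A constant nonzero tuple has slacks of order $\delta$. This
gives the exponent $1$ without the constraint, and
$\varphi(\delta)\lesssim\sqrt\delta$ with it. In the latter case, choose
$\sigma\in\left]0,1\right[$ so close to $1$ that $f_j(1,\sigma)>0$ for
every $j\geq0$. Set $y_j=\sigma^{p-j}$ for $j\geq1$,
$y_0=(\sigma^p-1)/(1-\sigma)$, and $y_0'=\sigma y_0$. Every pair of this
element of $W^*$ is a nonzero multiple of $(1,\sigma)$. Hence
$\varphi(\delta)\gtrsim\sqrt\delta$.

Now suppose that $e$ violates \eqref{e:rho}. Write $e_j=g_j-g_{j+1}$ and
set $x_j=(1+t^2h_j,tg_j)\in\RR^2$. Then
\[
f_j(x_j,x_{j+1})=t^2\big(2h_j-2h_{j+1}+g_j^2-g_{j+1}^2-\rho_je_j^2\big)
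+O(t^4).
\]
The coefficients of $t^2$ have a positive sum, and $h$ can be chosen so
that they are all equal. For small $t$, the $p$ slacks are thus positive
at $\delta=0$. The same construction applies to the reversed cycle
$W^*$, with $y_0=y_0'=0$ in the constrained case. Therefore
$\varphi(0)>0$.
\end{proof}

\begin{remark}
For $p=2$, condition \eqref{e:rho} reads $\rho_1+\rho_2\geq0$. In terms
of the conical averagedness constants $\alpha_j=1/(1+\rho_j)$, this is
$1/\alpha_1+1/\alpha_2\geq2$. It is strictly weaker than the condition
$\alpha_1\alpha_2<1$ under which the composition is shown to be
conically averaged in \cite[Proposition~2.5]{Bart22}. The compositions
of \cite{Bric11} correspond to the endpoint $(\rho_1,\rho_2)=(-1,1)$ of
the boundary. If firm nonexpansiveness is weakened there to any
$\rho_2<1$, then the strict pseudo contractions with
$-1<\rho_1<\min\{0,-\rho_2\}$ already give the exponent $0$.
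\end{remark}

\section{Equilibrium problems with convex constraints}
\label{sec:6}

Our last application shows that the exponent need not be a power of
$1/2$, and that constraints can reduce it by more than half.

\begin{problem}
\label{prob:eq}
For $1\leq j\leq p$, let $C_j\subset\HH$ be nonempty, closed, and
convex. Let $G_j\colon C_j^2\to\RR$ vanish on the diagonal, satisfy
$G_j(x,y)+G_j(y,x)\leq0$, be upper hemicontinuous in its first variable,
and be convex and lower semicontinuous in its second. Given a real
$p\times p$ matrix $D$, the task is to find
$x\in C_1\times\cdots\times C_p$ such that
\begin{equation}
\label{e:eq}
(\forall j)(\forall y\in C_j)\quad
G_j(x_j,y)+\scal{(Dx)_j}{y-x_j}\geq0,
\end{equation}
possibly subject to convex constraints $x_j\in S_j$ for $1\leq j\leq p$.
Each $G_j$ is accessed through its resolvent, which maps $u$ to the
point $x\in C_j$ such that $G_j(x,y)+\scal{x-u}{y-x}\geq0$ for every
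$y\in C_j$.
\end{problem}

These resolvents are single-valued, defined on $\HH$, and firmly
nonexpansive \cite[Lemma~2.12]{ComH05}. They are thus the resolvents of
maximally monotone operators $A_j$, and \eqref{e:eq} reads
$-(Dx)_j\in A_jx_j$. Conversely, an operator with Lipschitz constant
less than $1$ has the form $2J_A-\Id$ with $A\colon\HH\to\HH$ monotone
and Lipschitz continuous, and $J_A$ is the resolvent of
$(x,y)\mapsto\scal{Ax}{y-x}$. By the last assertion of
Theorem~\ref{t:low}, both bounds of Theorem~\ref{t:main} apply to
Problem~\ref{prob:eq}. Without constraints, $W$ and $W^*$ are the graphs
of $-D$ and $-D^\top$.

\begin{proposition}
\label{p:eq}
Let $p=5$ and
\begin{equation}
D=\begin{pmatrix}
1&2&-3&0&0\\
0&1&-1&0&0\\
-1&-3&4&0&0\\
1&-1&0&1&-1\\
-1&1&0&-1&1
\end{pmatrix}.
\end{equation}
Then Problem~\ref{prob:eq} has exponent $3/4$ without constraints and
$1/4$ with constraints.
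\end{proposition}

\begin{proof}
Write $x_1=f+h+g$, $x_2=f+h-g$, $x_3=f$, and set $e=2g+x_4-x_5$. In $W$,
the products in \eqref{e:slack} are
\begin{gather*}
\pi_1=\scal{f+h+g}{g-3h},\qquad\pi_2=\scal{f+h-g}{g-h},\qquad
\pi_3=\scal{f}{4h-2g},\\
\pi_4=-\scal{x_4}{e},\qquad\pi_5=\scal{x_5}{e}.
\end{gather*}
Since $\pi_1+\pi_2+\pi_3=-4\|h\|^2$, the numbers $|\pi_1|$, $|\pi_2|$,
$|\pi_3|$, $\|h\|^2$, and the first three slacks are $O(\delta)$. Next,
$\pi_1-\pi_2=2\|g\|^2-2\scal{f+2g+h}{h}$ gives $\|g\|^2=O(\sqrt\delta)$.
As $\pi_4+\pi_5=\scal{2g-e}{e}\leq\|g\|^2$, the last two slacks are
$O(\sqrt\delta)$.

This order is attained. In $\RR^2$, take $f=(1,0)$, $g=(2t^2,t)$,
$h=(t^2,0)$, and $x_5=-x_4=g/2$. Then $\pi_1$, $\pi_2$, and $\pi_3$ are
$O(t^4)$, and $\pi_4=\pi_5\geq t^2/2$. For $t=c\delta^{1/4}$ with $c>0$
small, this element of $W$ is $\delta$-admissible by \eqref{e:slack},
and its fourth slack has order $\sqrt\delta$.

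Suppose that there are no constraints. In $W^*$, the last two products
add up to $-\|y_4-y_5\|^2$. Thus $\|y_4-y_5\|^2$ and the last two slacks
are $O(\delta)$. The first three products add up to
$-\|y_1+y_2-2y_3\|^2-\scal{y_1-y_2}{y_4-y_5}$, so the first three slacks
are $O(\sqrt\delta)$. Every term of \eqref{e:phi} is therefore
$O(\delta^{3/4})$. On the other hand, $y=(0,0,0,1,1)$ satisfies
$D^\top y=0$ and has fourth slack $\delta$. Hence
$\varphi(\delta)\asymp\delta^{3/4}$.

The constraints add the pairs $(x_j,0)$ to $W$. Their slacks are
nonnegative and $O(\delta)$, so that
$\varphi(\delta)\lesssim\delta^{1/4}$. The space $W^*$ now contains the
tuples made of the pairs $(y_j,\zeta_j-(D^\top y)_j)$ and
$(0,-\zeta_j)$. With the same $y$ and $\zeta=(0,0,0,1,0)$, such a tuple
is $0$-admissible and has fourth slack at least $4$. Hence
$\varphi(\delta)\asymp\delta^{1/4}$.
\end{proof}

\begin{remark}
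We do not know whether every rational number in $[0,1]$ is the exponent
of some subspace $V$.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{Bart22}
S. Bartz, M. N. Dao, and H. M. Phan, Conical averagedness and
convergence analysis of fixed point algorithms,
\emph{J. Global Optim.} 82 (2022), 351--373.

\bibitem{Livre1}
H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{Boch98}
J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry},
Springer, 1998.

\bibitem{Bric11}
L. M. Brice\~no-Arias, Outer approximation method for constrained
composite fixed point problems involving Lipschitz pseudo contractive
operators, \emph{Numer. Funct. Anal. Optim.} 32 (2011), 1099--1115.

\bibitem{ComH05}
P. L. Combettes and S. A. Hirstoaga, Equilibrium programming in Hilbert
spaces, \emph{J. Nonlinear Convex Anal.} 6 (2005), 117--136.

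\bibitem{Diak20}
J. Diakonikolas, Halpern iteration for near-optimal and parameter-free
monotone inclusion and strong solutions to variational inequalities,
arXiv:2002.08872, 2020.

\bibitem{Diak25}
J. Diakonikolas, Pushing the complexity boundaries of fixed-point
equations: adaptation to contraction and controlled expansion,
arXiv:2506.17698, 2025.

\bibitem{Drie98}
L. van den Dries, \emph{Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.

\bibitem{Even23}
B. Evens, P. Pas, P. Latafat, and P. Patrinos, Convergence of the
preconditioned proximal point method and Douglas--Rachford splitting in
the absence of monotonicity, arXiv:2305.03605, 2023.

\bibitem{Halp67}
B. Halpern, Fixed points of nonexpanding maps,
\emph{Bull. Amer. Math. Soc.} 73 (1967), 957--961.

\bibitem{Hirs89}
M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, Exponential lower
bounds for finding Brouwer fixed points, \emph{J. Complexity} 5 (1989),
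379--416.

\bibitem{Lanc69}
E. C. Lance, Some properties of nest algebras,
\emph{Proc. London Math. Soc.} 19 (1969), 45--68.

\bibitem{Less16}
L. Lessard, B. Recht, and A. Packard, Analysis and design of
optimization algorithms via integral quadratic constraints,
\emph{SIAM J. Optim.} 26 (2016), 57--95.

\bibitem{Lied21}
F. Lieder, On the convergence rate of the Halpern-iteration,
\emph{Optim. Lett.} 15 (2021), 405--418.

\bibitem{Nemi83}
A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method
Efficiency in Optimization}, Wiley, 1983.

\bibitem{Pack94}
A. Packard, Gain scheduling via linear fractional transformations,
\emph{Systems Control Lett.} 22 (1994), 79--92.

\bibitem{Park22}
J. Park and E. K. Ryu, Exact optimal accelerated complexity for
fixed-point iterations, \emph{Proc. 39th Int. Conf. Machine Learning},
2022.

\bibitem{Parr78}
S. Parrott, On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting
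theorem, \emph{J. Funct. Anal.} 30 (1978), 311--328.

\bibitem{QuWC26}
H. Qu, Y. Wu, and T. Chaffey, Splitting compositions of monotone
operators, arXiv:2610.39480, 2026.

\bibitem{Rock70}
R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press,
1970.

\bibitem{RyuT20}
E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson, Operator
splitting performance estimation: tight contraction factors and optimal
parameter selection, \emph{SIAM J. Optim.} 30 (2020), 2251--2271.

\bibitem{Saba17}
S. Sabach and S. Shtern, A first order method for solving convex bilevel
optimization problems, \emph{SIAM J. Optim.} 27 (2017), 640--660.

\bibitem{Sche21}
C. Scherer and C. Ebenbauer, Convex synthesis of accelerated gradient
algorithms, \emph{SIAM J. Control Optim.} 59 (2021), 4615--4645.

\bibitem{Stur00}
J. F. Sturm, Error bounds for linear matrix inequalities,
\emph{SIAM J. Optim.} 10 (2000), 1228--1248.

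\bibitem{Tsen00}
P. Tseng, A modified forward-backward splitting method for maximal
monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.

\bibitem{Wood16}
B. Woodworth and N. Srebro, Tight complexity bounds for optimizing
composite objectives, \emph{Adv. Neural Inf. Process. Syst.} 29, 2016.

\bibitem{Zhou26}
Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions,
arXiv:2610.05038, 2026.

\end{thebibliography}
\end{document}
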